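# The price of $(\beta,\varpi)$-stability for cross-validation and the choice of the folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher call cross-validation $(\beta,\varpi)$-stable when the training and test errors agree to within $\beta$ over a whole model class. Stratified and balanced splitting schemes gain stability by choosing the folds after looking at the data. We determine how much bias this must cause. Random splitting is the only scheme that is unbiased for all learners and distributions. For every model class with bounded loss and a fixed number of folds $K$, the optimal trade-off is given, up to one logarithm, by the offset Rademacher complexity of the convex hull of the class. For linear classifiers in dimension $d$ we find the exact order: reducing the gap to a fraction $\rho$ of its random level costs a worst-case bias of order $\rho^{-d}/\sqrt n$. For the mean-square gap this holds uniformly in $K$. In particular, the best-balanced folds can make cross-validation optimistic by order $K^{-1/2}$, however large the sample. The upper bounds for general classes rest on a new count of balanced partitions.

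## 1. Introduction

Cross-validation detects overfitting by scoring a model on data that it has not seen. A random split may, however, produce a test set that looks unlike the training set, and many schemes have been designed to prevent this. They include stratification (Kohavi, 1995), the method of Kennard and Stone (1969), and splits that minimize the energy distance (Joseph and Vakayil, 2022; Vakayil and Joseph, 2022). The empirical evidence is mixed. Kohavi recommends stratification, whereas Xu and Goodacre (2018) report poor error estimates from systematic splits.

Xu, Hong and Fisher (2017) describe the tension behind this. In their account, validation improves generalization, but the split adds subsampling error. They measure that error by the largest gap between training and test errors over a model class, and choose the number of random folds to minimize a bound built from it. We ask how much of the error can be removed when the folds themselves may be chosen, and what happens to the validation as a result.

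**Definition 1 (Stability, bias and leakage of a splitting scheme).** Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, where $n=Km$. A *splitting scheme* is a rule, possibly random and data-dependent, that partitions the sample into $K$ folds of size $m$. Write $P_q$ and $P_{-q}$ for the empirical measures of fold $q$ and of its complement. Given a model class $\Lambda$ with losses $Q_b$, the scheme is *$(\beta,\varpi)$-stable* if
$$\Pr\Big\{\max_q U_q>\beta\Big\}\le\varpi,\qquad U_q=\sup_{b\in\Lambda}|P_qQ_b-P_{-q}Q_b|.$$
A *learner* maps an unordered training set to a model, not necessarily in $\Lambda$, whose loss takes values in $[0,1]$. Let $g_q$ be its loss function in round $q$. Its *optimism* and its variance are
$$\Omega=\frac1K\sum_{q=1}^K(Pg_q-P_qg_q),\qquad \sigma^2=\frac1K\sum_{q=1}^K\mathbb E\operatorname{var}_P(g_q).$$
Taking suprema over learners, the *bias* and the *leakage* of the scheme are
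$$\mathrm{Bias}=\sup|\mathbb E\Omega|,\qquad \mathrm{Leak}=\sup\,(\mathbb E\Omega-\sigma^2).$$

The stability here is the one-round stability of Xu et al., required in all rounds. The optimism compares cross-validation with the true risks of the models actually fitted, so random splitting has zero bias and zero leakage. Leakage is a variance-sensitive form of squared bias. Applying its definition to $tg$ and $t(1-g)$ and optimizing over $0<t\le1$ gives
$$|\mathbb E\Omega|\le\max\{2\sigma\sqrt{\mathrm{Leak}},\,2\,\mathrm{Leak}\},\qquad \mathrm{Bias}\le2\sqrt{\mathrm{Leak}}.\tag{1}$$

### 1.1 Classical bounds for random and balanced splits

For a class of VC dimension $d$, random splitting gives a gap of order $m^{-1/2}$. Discrepancy theory gives splits with a gap of order $m^{-1/2-1/(2d)}$ (Matoušek, 1995), but does not say whether their test errors still estimate the risk. Recent minimax results on the number of folds (Nachum et al., 2025, 2026) concern folds chosen independently of the data.

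The closest work that we know is in experimental design. Rerandomization (Morgan and Rubin, 2012) and the Gram–Schmidt walk design (Harshaw et al., 2024) balance covariates while retaining randomness. There the outcomes are fixed before the assignment. Here the function being averaged is learned from one side of the split, which creates a bias. The complexity measure that governs it is a population version of one due to Liang et al. (2015).

**Definition 2 (Offset Rademacher complexity).** Let $\mathcal H$ be the convex hull of the functions $\pm(Q_b-PQ_b)$, $b\in\Lambda$, and let $\varepsilon_i$ be independent uniform signs. For $\lambda>0$,
$$\mathrm{OC}_k(\lambda)=\mathbb E\sup_{g\in\lambda\mathcal H}\Big[\sum_{i=1}^k\varepsilon_ig(Z_i)-kPg^2\Big].$$

### 1.2 Summary of major ideas

The lower bounds come from one observation. If the training and test sets agree on a statistic, then both carry the sampling noise of the whole sample in that statistic. A learner that fits this noise is rewarded on the test set. Balancing $\Lambda$ forces agreement on many statistics outside $\Lambda$, so the bias can far exceed the generalization error of $\Lambda$ itself.

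For the upper bounds, a scheme that is close to random splitting in relative entropy has little bias, by the argument of Russo and Zou (2016). The main task is therefore to show that balanced partitions are numerous. We assign the data in batches of decreasing size, and tilt the assignment of each batch to cancel the noise of the previous one. This recalls the biased coin of Efron (1971). By convex duality, the cost of each step is an offset Rademacher complexity. The resulting count is a discrete counterpart of Gaussian small-ball estimates (Kuelbs and Li, 1993), and contains Matoušek's bound as its endpoint.

Section 2 treats arbitrary model classes and VC classes. Section 3 proves matching lower bounds for linear classifiers and determines the role of $K$. The appendix contains two technical lemmas.

## 2. Offset Rademacher bounds for the bias of stable splitting schemes

### 2.1 Notation and assumptions

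We use the following notation.

1. $P_n$ is the empirical measure of the sample. For every partition,
$$\sum_q(P_q-P_n)=0,\qquad P_{-q}=P_n-\frac{P_q-P_n}{K-1}.\tag{2}$$
2. Put $\bar U=K^{-1}\sum_qU_q$ and $\Phi=m\sum_q\sup_b|(P_q-P_n)Q_b|$. By (2), $\bar U\le\Phi/m$ and $\max_qU_q\le2\Phi/m$.
3. For a fixed sample, $F(\lambda)=-\log\mathbb E\,e^{-\lambda\Phi}$, where the expectation is over a uniform partition.
4. $\mathrm{KL}(\mu)$ is the relative entropy of a law $\mu$ on a finite set with respect to the uniform law.
5. $H(x)=\min(x^2,|x|)$. For a pair $w=(z,z')$, we write $\nabla g(w)=g(z)-g(z')$.

**Assumptions**

**A1.** The data are i.i.d. in a standard Borel space, and $K\ge2$.

**A2.** The class $\Lambda$ is countable and its losses take values in $[0,1]$.

**A3.** There are $A$ and $d>1$ such that, for every finitely supported probability measure $\nu$ and every $0<\delta\le1$, the losses can be covered by $A\delta^{-2d}$ balls of radius $\delta$ in $L_2(\nu)$.

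Assumptions A1 and A2 hold throughout. Countability serves only for measurability, and a "maximizer" means a measurable near-maximizer whose error is then sent to zero. Assumption A3 is needed only for Theorem 7. By Haussler's packing lemma (Matoušek, 1999, Chapter 5), it holds for binary losses that realize $O(k^d)$ patterns on $k$ points. Examples are classes of VC dimension $d$ and linear classifiers in $\mathbb R^d$.

In this section the positive constants $c,C$ may depend on $K$. We use two standard tools. The first is the variational formula
$$-\log\mathbb E_\nu e^{-X}=\min_\mu\{\mathbb E_\mu X+\mathrm{KL}(\mu\,|\,\nu)\}.\tag{3}$$
The second is contraction with an offset (Meir and Zhang, 2003). If $\phi$ is $L$-Lipschitz and $p$ is any penalty, then
$$\mathbb E\sup_v\Big[\sum_i\varepsilon_i\phi(v_i)-p(v)\Big]\le\mathbb E\sup_v\Big[L\sum_i\varepsilon_iv_i-p(v)\Big].\tag{4}$$

### 2.2 The trade-off for an arbitrary model class

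We first show that exact unbiasedness leaves no room to improve a round of cross-validation.

**Theorem 3 (Only random splitting is unbiased).** Let $S$ and $T$ be the training and test sets of a uniformly chosen round, each listed in random order. A scheme has $\mathrm{Bias}=0$ for every finitely supported $P$ if and only if $(S,T)$ has law $P^n$ for every such $P$.

**Proof.** Sufficiency is immediate. For necessity, fix a finite alphabet and let $P$ range over its open probability simplex. All rearrangements of a sample are equally likely, so
$$\Pr\{S=s,T=t\}=W(s,t)\,P^{n-m}(s)\,P^m(t),$$
where $W$ does not depend on $P$ and is symmetric in $s$ and in $t$. Put $u_s(P)=\sum_tW(s,t)P^m(t)$.

Consider the learner whose loss is a given function $g$ if the training set is a rearrangement of $s$, and zero otherwise. Its unbiasedness gives
$$\sum_tW(s,t)P^m(t)\sum_{i=1}^m\big(g(t_i)-Pg\big)=0.$$
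The left side is the derivative of $u_s$ at $\theta=0$ along $P_\theta\propto e^{\theta g}P$. Hence $u_s$ is constant on the simplex.

A symmetric function whose mean vanishes under every $P$ is zero, because that mean is a homogeneous polynomial in $P$. Thus $W(s,t)=u_s$. Since $\sum_su_sP^{n-m}(s)=1$ for every $P$, the same fact gives $u_s=1$. ∎

To quantify the bias of other schemes, we use the following form of the information bound of Russo and Zou (2016).

**Lemma 4.** If the partition has conditional law $\mu_Z$ given the sample, then $\mathrm{Leak}\le\mathbb E\,\mathrm{KL}(\mu_Z)/m$.

**Proof.** Under random splitting, fold $q$ is independent of $g_q$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives
$$\mathbb E\exp\{m[Pg_q-P_qg_q-\operatorname{var}_P(g_q)]\}\le1.$$
Apply (3) to the joint law of the sample and the partition, and average over $q$. ∎

The next lemma is the main step. Choose $J$ with $2^{J-1}\le m<2^J$. Divide $\{1,\dots,m\}$ into batches $B_1,\dots,B_J$ with $|B_j|=2^{J-j}$ for $j\ge2$, and put $B_{J+1}=\emptyset$. Then $|B_J|=1$, and $|B_j|\le2|B_{j+1}|$ for $j<J$.

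**Lemma 5 (Cost of balancing).** Fix any $n$ points, and draw $m$ disjoint ordered pairs $w_1,\dots,w_m$ from them uniformly at random. For every $\lambda>0$,
$$F(\lambda)\le C\sum_{j=1}^J\mathbb E\sup_{g\in\lambda\mathcal H}\Big[\sum_{i\in B_j}\varepsilon_i\nabla g(w_i)-c\sum_{i\in B_{j+1}}H(\nabla g(w_i))\Big].\tag{5}$$

**Proof.** Arrange the points in a uniformly random $m\times K$ array $(z_{ip})$. For each row draw a uniform permutation $\pi_i$, and place $z_{i,\pi_i(q)}$ in fold $q$. The resulting partition is uniform. By Jensen's inequality, it suffices to bound $-\log\mathbb E\,e^{-\lambda\Phi}$ for a fixed array and then average over arrays.

Let $\mathbb G$ be the convex set of vectors $\mathbf g=(g_q)_{q\le K}$ of the form $g_q=f_q-K^{-1}\sum_{q'}f_{q'}$ with $f_q\in\lambda\mathcal H$. Then $g_q\in2\lambda\mathcal H$ and $\sum_qg_q=0$. By (2),
$$\lambda\Phi=\sup_{\mathbf g\in\mathbb G}\sum_{i=1}^mX_i(\mathbf g),\qquad X_i(\mathbf g)=\sum_qg_q(z_{i,\pi_i(q)}).$$
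Under a uniform permutation, $X_i(\mathbf g)$ has mean zero. Put $\psi_i(\mathbf g)=\log\mathbb E\,e^{-X_i(\mathbf g)}$.

*1. Each batch corrects the previous one.* Let $N$ be a linear functional of the values of $\mathbf g$ on the points, and let $B$ be a set of rows. As the $\mu_i$ range over laws on permutations, the minimax theorem and (3) give
$$\min_{(\mu_i)_{i\in B}}\sup_{\mathbf g}\Big[N(\mathbf g)+\sum_{i\in B}\big(\mathbb E_{\mu_i}X_i(\mathbf g)+\mathrm{KL}(\mu_i)\big)\Big]=\sup_{\mathbf g}\Big[N(\mathbf g)-\sum_{i\in B}\psi_i(\mathbf g)\Big].\tag{6}$$
The minimax theorem applies because the bracket is continuous, convex in $(\mu_i)$ and affine in $\mathbf g$, and the restriction of $\mathbb G$ to the points has compact closure.

Draw the permutations in $B_1$ uniformly. Once $B_j$ has been drawn, independently from laws $\mu_i$, define its noise
$$N_j=\sum_{i\in B_j}(X_i-\mathbb E_{\mu_i}X_i).$$
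Then draw the permutations in $B_{j+1}$ independently from laws that attain (6) for $N=N_j$. By construction,
$$\sum_iX_i=\sum_{j=1}^J\Big(N_j+\sum_{i\in B_{j+1}}\mathbb E_{\mu_i}X_i\Big).$$
Insert this joint law in (3). The chain rule for relative entropy and (6) give
$$-\log\mathbb E\,e^{-\lambda\Phi}\le\sum_{j=1}^J\mathbb E\sup_{\mathbf g}\Big[N_j(\mathbf g)-\sum_{i\in B_{j+1}}\psi_i(\mathbf g)\Big].\tag{7}$$

*2. The penalty.* Fix $i$ and $q$. Since $\sum_{q'}g_{q'}=0$, the mean of $X_i$ under the uniform law, given $\pi_i(q)=p$, is
$$Y_p=g_q(z_{ip})-\frac1{K-1}\sum_{p'\ne p}g_q(z_{ip'}).$$
Jensen's inequality gives $\psi_i\ge\log(K^{-1}\sum_pe^{-Y_p})$. On the hyperplane $\sum_pY_p=0$, the right side has a positive definite Hessian and vanishes at the origin together with its gradient. It is therefore at least $c|Y|^2$ for $|Y|\le1$, and by convexity at least $c|Y|$ otherwise. Since $Y_p-Y_{p'}=\frac K{K-1}(g_q(z_{ip})-g_q(z_{ip'}))$,
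$$\psi_i(\mathbf g)\ge cH\big(g_q(z_{ip})-g_q(z_{ip'})\big)\quad\text{for all }q,p,p'.\tag{8}$$

*3. The noise.* Condition on the batches before $B_j$, and let $\pi_i'$ be independent copies of the $\pi_i$, $i\in B_j$. By symmetrization, we may replace $N_j$ in (7) by
$$\sum_q\sum_{p\ne p'}\ \sum_{i\in B_j}\varepsilon_i\mathbf 1\{\pi_i(q)=p,\ \pi_i'(q)=p'\}\big(g_q(z_{ip})-g_q(z_{ip'})\big).$$
There are fewer than $K^3$ inner sums. Give each an equal share of the penalty, apply (8), and take their suprema separately. Removing the indicators can only increase each expectation, by Jensen's inequality in the additional signs.

Columns $p$ and $p'$ of the random array have the law of $(w_i)$. Finally, $H(2x)\ge2H(x)$ lets us pass from $2\lambda\mathcal H$ to $\lambda\mathcal H$ at the cost of a factor two. This proves (5). ∎

We can now bound the trade-off from both sides. The *Gibbs scheme* draws a partition with probability proportional to $e^{-\lambda\Phi}$. It does not require knowledge of $P$.

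**Theorem 6 (Offset Rademacher bounds for the trade-off).** Let $0<\lambda\le1$. For every model class and every $P$, every splitting scheme satisfies
$$\mathrm{Leak}+\lambda\,\mathbb E\bar U\ \ge\ \frac{\mathrm{OC}_n(\lambda)}{4n}.\tag{9}$$
The Gibbs scheme satisfies
$$\mathrm{Leak}+\lambda\,\mathbb E\bar U\ \le\ \frac Cn\sum_{l\ge0:\,2^l\le m}\mathrm{OC}_{2^l}(\lambda)\ \le\ \frac{C'\log n}{n}\,\mathrm{OC}_n(\lambda),\tag{10}$$
where $C$ and $C'$ depend only on $K$.

**Proof.** All suprema are over $g\in\lambda\mathcal H$. For a linear functional $G$ and $t\ge1$, substituting $g/t$ for $g$ shows that
$$\sup[tG(g)-kPg^2]\le t^2\sup[G(g)-kPg^2].\tag{11}$$

*1. The lower bound.* Let $g_q$ maximize $(P-P_{-q})g-Pg^2$. Its oscillation is at most one, so after adding a constant it is the loss of a learner. We have
$$(P-P_q)g_q-\operatorname{var}_P(g_q)\ge\sup[(P-P_{-q})g-Pg^2]-\lambda U_q.$$
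The measures $P_{-q}$ average to $P_n$. By convexity,
$$\mathrm{Leak}+\lambda\,\mathbb E\bar U\ge\mathbb E\sup[(P-P_n)g-Pg^2].$$
The class is centered and symmetric, so desymmetrization gives $\mathrm{OC}_n\le\mathbb E\sup[2n(P-P_n)g-nPg^2]$. Now (11) proves (9).

*2. The upper bound.* The Gibbs law attains the minimum in (3). By Lemma 4, the left side of (10) is thus at most $\mathbb EF(\lambda)/m$.

In Lemma 5 the pairs are now i.i.d. Also $|\nabla g|\le1$, so $H(\nabla g)=(\nabla g)^2$, which has mean $2Pg^2$. For $j<J$ and $k=|B_{j+1}|$, the bracket in (5) equals
$$\Big[\sum_{B_j}\varepsilon_i\nabla g(w_i)-ckPg^2\Big]+c\Big[\sum_{B_{j+1}}\big(2Pg^2-(\nabla g(w_i))^2\big)-kPg^2\Big].$$
The first sum splits into at most four Rademacher sums of length at most $k$. By (11), the first bracket has expected supremum at most $C\,\mathrm{OC}_k$. By symmetrization and (4), the second has expected supremum at most
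$$\mathbb E\sup\Big[4\sum_{B_{j+1}}\varepsilon_i\nabla g(w_i)-kPg^2\Big]\le C\,\mathrm{OC}_k.$$

The term $j=J$ is at most $2M$, where $M=\mathbb E\sup|g(Z_1)|$. Since $Pg^2\le P|g|\le M$, testing with $g/2$ gives $\mathrm{OC}_1\ge M/4$. This proves the first inequality in (10).

*3. Comparison of sample sizes.* Take $r$ independent groups of $k$ signed observations. In each, choose a maximizer $g^{(t)}$ for Definition 2 that is odd in the signs. These random functions are independent and have mean zero at every point. Their average $\bar g$ lies in $\lambda\mathcal H$ and satisfies $\mathbb EP\bar g^2=\mathbb EP(g^{(1)})^2/r$.

Use $\bar g$ as a candidate in $\mathrm{OC}_{rk}$. The cross terms have mean zero, so $\mathrm{OC}_{rk}\ge\mathrm{OC}_k$. For $r=\lfloor n/k\rfloor$, discarding the remaining observations and testing with $g/2$ gives $\mathrm{OC}_n\ge\mathrm{OC}_{rk}/2$. Hence $\mathrm{OC}_k\le2\,\mathrm{OC}_n$ for all $k\le n$, which completes (10). ∎

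Mixtures of schemes are schemes, so the least leakage is a convex function of the permitted mean gap. Theorem 6 locates the supporting lines of this function with slopes in $[-1,0)$. The logarithm disappears whenever $\mathrm{OC}_k\le C(k/n)^\gamma\,\mathrm{OC}_n$ for some $\gamma>0$ and all $k\le n$.

For VC classes, Lemma 5 gives a bound that holds for every sample and extends down to the gap given by discrepancy theory.

**Theorem 7 (Number of stable partitions).** Under A3, there is $C=C(A,d,K)$ with the following property. For every $D\in[1,m]$ and any $n$ points, a fraction at least $e^{-CD}$ of all partitions satisfies
$$\max_qU_q\le\beta:=CD^{-1/(2d)}m^{-1/2}.$$
The scheme that draws uniformly from these partitions is $(\beta,0)$-stable, and has $\mathrm{Bias}\le2\sqrt{CD/m}$ for every $P$.

**Proof.** Consider a term $j<J$ of (5). Condition on the set $I$ of pairs in $B_j\cup B_{j+1}$, and write $v_i=\nabla g(w_i)$. Then $B=B_{j+1}$ is a uniform subset of $I$ of relative size $\theta\ge1/3$. The bracket is at most
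$$\Big[\sum_{I\setminus B}\varepsilon_iv_i-\frac c6\sum_IH(v_i)\Big]+c\Big[\theta\sum_IH(v_i)-\sum_BH(v_i)-\frac16\sum_IH(v_i)\Big].$$
By Jensen's inequality, we may replace $\theta\sum_IH(v_i)$ by $\sum_{B'}H(v_i)$, where $B'$ is an independent copy of $B$.

Given $B\cap B'$ and $B\cup B'$, the set $B\setminus B'$ is a uniform half of the symmetric difference. It can be generated by a random matching and independent signs. Thus $\sum_{B'}H(v_i)-\sum_BH(v_i)$ is a difference of two Rademacher sums over subsets of $I$. Split the penalty between them, extend all sums to $I$, and apply (4) to the 2-Lipschitz function $H$. The term is then at most
$$C\,\mathbb E\sup_{g\in\lambda\mathcal H}\sum_{i\in I}\big[\varepsilon_iv_i-cH(v_i)\big].$$

If a class bounded by one has $L_2$ covering numbers $O(\delta^{-V})$, its convex hull has log covering numbers $O(\delta^{-2V/(V+2)})$. This is the bound of Ball and Pajor; see van der Vaart and Wellner (1996, Theorem 2.6.9). By A3, Lemma 11 in the appendix therefore applies to the vectors $(\nabla h(w_i))_{i\in I}$, $h\in\mathcal H$, with $\alpha=2d/(d+1)$.

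The term $j=J$ is at most $\lambda$. Summing over the geometric batch sizes gives
$$F(\lambda)\le C\big[(\lambda^2m)^{d/(2d+1)}+\lambda m^{(d-1)/(2d)}\big].$$
Take $\lambda=D^{1+1/(2d)}m^{-1/2}$. Since $D\le m$, we get $F(\lambda)\le C_0D$. For a uniform partition it follows that
$$\Pr\{\lambda\Phi\le(C_0+1)D\}\ge e^{-C_0D}-e^{-(C_0+1)D}\ge e^{-(C_0+1)D}.$$
On this event, $\max_qU_q\le2\Phi/m\le2(C_0+1)D^{-1/(2d)}m^{-1/2}$. The bias bound follows from Lemma 4 and (1). ∎

## 3. Sharp bounds for linear classifiers and the choice of the number of folds

We now show that Theorem 7 cannot be improved. Let $Z=(X,Y)\in[0,1]^d\times\{\pm1\}$, and let $Q_b$ be the zero–one loss of $\operatorname{sign}(v\cdot x-t)$, where $b=(v,t)$. We add one assumption.

**A4.** The density of $X$ lies between $1/\kappa$ and $\kappa$. The law of $Y$ given $X$ is arbitrary.

Unless stated otherwise, constants in this section depend only on $d$ and $\kappa$, and not on $K$. Define the mean-square gap by
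$$V_q^2=\int(P_qQ_b-P_{-q}Q_b)^2\,db,\qquad V^2=\frac1K\sum_qV_q^2,$$
where $db$ is the uniform probability on $\mathbb S^{d-1}\times[-2\sqrt d,2\sqrt d]$. Then $V\le\max_qU_q$. Throughout we write $\beta=\rho/\sqrt m$, so that $\rho$ compares the gap with its order under random splitting.

**Theorem 8 (Every stable partition is optimistic).** Under A4, there is $c>0$ such that, for $m^{-1/(2d)}\le\rho\le c$, some learner has the following properties.

1. With probability at least $1-\exp(-c\rho^{-2d})$, every partition of the sample with $V\le\beta$ has $\Omega\ge c\rho^{-d}/\sqrt n$.
2. If a scheme satisfies $\mathbb E[V^2\mathbf 1_E]\le\beta^2$ for an event $E$ with $\Pr(E^c)\le c/K^2$, then $\mathbb E\Omega\ge c\rho^{-d}/\sqrt n$.

**Proof.** *1. The learner.* Let $r=\lfloor c_2/\rho^2\rfloor$, where $c_2\le1$ is chosen below, and put $D=r^d$. For small $c$, we have $D\asymp\rho^{-2d}$ and $D\le m$.

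Fix a nonzero smooth function $0\le\phi\le1$ whose support lies in $(0,1)^d$ and has volume at most $1/(2\kappa)$. Let $\phi_1,\dots,\phi_D$ be its rescaled copies in the cubes of side $1/r$. Put
$$u_j(x,y)=y\phi_j(x),\qquad a=\sqrt{nD},\qquad\tau(s)=\frac s{1+s^2}.$$
In round $q$, the learner computes
$$s_{qj}=a(P_{-q}-P)u_j,\qquad h_q=\sum_j\tau(s_{qj})\phi_j,$$
and predicts $+1$ with probability $(1+h_q(x))/2$. Its loss is $(1-yh_q(x))/2$, and $|h_q|\le1/2$.

*2. A deterministic inequality.* Put $\xi_j=a(P_n-P)u_j$ and $e_{qj}=a(P_q-P_n)u_j$. By (2), $s_{qj}=\xi_j-e_{qj}/(K-1)$ and $\sum_qe_{qj}=0$. Moreover,
$$2a\,\Omega=\frac1K\sum_{q,j}\tau(s_{qj})(\xi_j+e_{qj}).$$
Both $\tau(s)$ and $s\tau(s)$ are 1-Lipschitz and bounded by one. Omitting indices,
$$\tau(s)(\xi+e)\ge\xi\tau(\xi)+\tau(\xi)e-\frac{2|e|+e^2}{K-1}.$$
The middle term sums to zero over $q$. Define
$$W=\sum_j\xi_j\tau(\xi_j),\qquad\Xi=\frac1{DK(K-1)}\sum_{q,j}e_{qj}^2.$$
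The Cauchy–Schwarz inequality and Lemma 12 in the appendix give, respectively,
$$2a\,\Omega\ge W-D\big(2\sqrt\Xi+\Xi\big),\qquad\Xi\le CrmV^2.\tag{12}$$

*3. The sampling noise.* By A4 and the choice of the support of $\phi$,
$$\mathbb E\xi_j^2=D\operatorname{var}(u_j)\ge\tfrac D2P\phi_j^2\ge c,\qquad\mathbb E\xi_j^2\le\kappa,\qquad\mathbb E\xi_j^4\le3\kappa^2+16\kappa D/n.$$
By Cauchy–Schwarz,
$$\mathbb E\,\xi_j\tau(\xi_j)\ge\frac{(\mathbb E\xi_j^2)^2}{\mathbb E\xi_j^2+\mathbb E\xi_j^4}\ge c_1>0.$$
Changing one observation changes $W$ by at most $2\sqrt{D/n}$. McDiarmid's inequality thus gives $W\ge c_1D/2$ with probability at least $1-e^{-c_1^2D/8}$.

If $V\le\beta$, then $\Xi\le Cc_2$. Choose $c_2$ so that $2\sqrt{Cc_2}+Cc_2\le c_1/4$. Then (12) gives $\Omega\ge(c_1/8)\sqrt{D/n}$, which proves the first claim.

*4. The expectation.* On $E$ use (12). On $E^c$ use the identity $\xi+e=K\xi-(K-1)s$, which gives
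$$\tau(s)(\xi+e)\ge\xi\tau(\xi)-K(|\xi|+1).$$
Since $\mathbb E[\Xi\mathbf 1_E]\le Cc_2$, we obtain
$$2a\,\mathbb E\Omega\ge D\Big[\tfrac34c_1-K(1+\sqrt\kappa)\sqrt{\Pr(E^c)}\Big].$$
This proves the second claim for small $c$. ∎

When the labels are fair coins independent of $X$, we have $Pu_j=0$ and the learner is a weighted local vote. Its true error is exactly $1/2$, yet every stable partition of a typical sample reports that it beats chance.

A simple stratification attains the lower bound for every $K$. Order the sample by label, then by first position along a Hilbert curve, and break ties at random. Cut the list into $D$ consecutive blocks of sizes $K\ell_j$, where $\ell_j\in\{\lfloor m/D\rfloor,\lceil m/D\rceil\}$ and $\sum_j\ell_j=m$. Split each block equally among the folds, uniformly and independently. Stratification along this curve is known in numerical integration (He and Owen, 2016). The new point is the bias bound.

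**Theorem 9 (An optimal stratified scheme).** For every $P$ on $[0,1]^d\times\{\pm1\}$ and every integer $1\le D\le m$, this scheme satisfies
$$\mathbb E[V^2\mid Z_1,\dots,Z_n]\le C_d\,D^{-1/d}/m,\qquad\mathrm{Bias}\le3\sqrt{D/n}.$$

**Proof.** *1. The gap.* Given the sample, the blocks contribute independent hypergeometric counts. Hence
$$\mathbb E(P_qQ_b-P_{-q}Q_b)^2\le m^{-2}\sum_j\ell_j\,\mathbf 1\{Q_b\text{ is not constant on block }j\}.$$
At most one block contains both labels. For any other block, the integral of the indicator over $b$ is at most the diameter of the block. The curve is Hölder continuous with exponent $1/d$, and these blocks occupy parameter intervals of total length at most two. Their diameters therefore sum to at most $C_dD^{1-1/d}$. Since $\ell_j\le2m/D$, the first bound follows.

*2. The bias.* By the randomized probability integral transform, the ordering is that of uniform variables $R_i$, where the pairs $(Z_i,R_i)$ are i.i.d. The values of $R$ at the last point of each block divide $[0,1]$ into intervals $I_1,\dots,I_{D+1}$.

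Condition on these last points, on the block memberships and on the partition. The other points of block $j$ are then independent with law $P^{(j)}$, the law of $Z$ given $R\in I_j$. Also $P=\sum_j|I_j|P^{(j)}$.

Fold $q$ contains $D/K$ last points on average. Replacing their losses by the corresponding $P^{(j)}g_q$ changes the expected test error by at most $D/n$. The other test points are conditionally independent of $g_q$. With $\ell_{D+1}=0$, it follows that
$$|\mathbb E\Omega|\le\frac Dn+\frac12\sum_{j=1}^{D+1}\mathbb E\big||I_j|-\ell_j/m\big|.$$
For $j\le D$, the length $|I_j|$ has a beta law with mean $K\ell_j/(n+1)$ and variance at most $K\ell_j/n^2$. Also $\mathbb E|I_{D+1}|=1/(n+1)$. The sum is therefore at most $\sqrt{D/n}+2/n$. ∎

**Corollary 10 (The exact price of stability).** Assume A4, and let $Cm^{-1/(2d)}\le\rho\le c$.

1. Uniformly in $K$,
$$\inf\{\mathrm{Bias}:\ \mathbb EV^2\le\beta^2\}\ \asymp\ \frac{\rho^{-d}}{\sqrt n}=\frac1{\sqrt n}\Big(\frac K{n\beta^2}\Big)^{d/2}.\tag{13}$$
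2. If $d\ge2$ and $0\le\varpi\le c/K^2$, the least bias of a $(\beta,\varpi)$-stable scheme has the same order. Here $C$ and the upper constant may depend on $K$.
3. There are a distribution and a learner with excess risk at least $c\rho^{-d}/\sqrt n$ such that every $(\beta,\varpi)$-stable scheme prefers this learner to the Bayes classifier with probability at least $1-\varpi-2\exp(-c\rho^{-2d})$.

**Proof.** For the first two claims, combine Theorem 8 with Theorems 9 and 7 respectively, taking $D=\lceil(C/\rho)^{2d}\rceil$.

For the third, let $X$ be uniform and $\Pr\{Y=1\mid X\}=1/2+\eta$, where $3\eta$ is the lower bound on $\Omega$ in Theorem 8. The Bayes error is $1/2-\eta$. Since $|h_q|\le1/2$, the true error of the learner lies within $\eta/2$ of $1/2$. On the event of Theorem 8, a stable partition gives it a cross-validation error below $1/2-2\eta$. By Hoeffding's inequality, the cross-validation error of the Bayes classifier exceeds this value with probability at least $1-e^{-2n\eta^2}$. ∎

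Equation (13) has two consequences for the choice of $K$. At a prescribed gap $\beta$, the unavoidable bias grows like $K^{d/2}$, which favors few folds.

The situation reverses when the folds are chosen to minimize $V$. Theorem 9 with $D=m$ shows that the minimum is at most $Cm^{-1/2-1/(2d)}$ for every sample. For large $m$, Theorem 8 then gives a bias of at least $cK^{-1/2}$, and Theorem 9 attains this order at that level of stability. Such folds have vanishing worst-case bias only if $K\to\infty$.

## 4. Conclusion

The subsampling error studied by Xu, Hong and Fisher cannot be removed for free. An unbiased scheme must reproduce its distribution exactly. For other schemes the cost is governed by the offset Rademacher complexity, and for linear classifiers a gain of $1/\rho$ in stability costs a bias of order $\rho^{-d}/\sqrt n$.

These results concern the worst case over learners, and a particular learner may be less affected. The schemes of Section 2 are not claimed to be computationally efficient, although the stratified scheme needs only a sort.

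Two questions remain. One is whether some scheme removes the logarithm from Theorem 6 for every class. The other is whether (13) holds uniformly in $K$ for the supremum gap, as it does for the mean-square gap.

## Appendix A. Supplementary lemmas for the proofs

**Lemma 11.** Let $1<\alpha<2$ and $\mathcal V\subset[-1,1]^k$. Suppose that every coordinate projection of $\mathcal V$ has log covering numbers at most $A\delta^{-\alpha}$ in the normalized Euclidean metric, for all $\delta>0$. Then for all $c,\lambda>0$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_{i=1}^k[\varepsilon_i\lambda v_i-cH(\lambda v_i)]\le C(A,\alpha,c)\big[(\lambda^2k)^{\alpha/(2+\alpha)}+\lambda k^{1-1/\alpha}\big].$$

**Proof.** The left side divided by $\lambda$ is nonincreasing in $\lambda$, and the two terms on the right agree at $\lambda=k^{1/\alpha}$. It is therefore enough to prove the bound $Cr_0^2$ when $\lambda^\alpha\le k$, where $r_0^2=(\lambda^2k)^{\alpha/(2+\alpha)}$. For a finite set $\mathcal W$ and $\eta>0$, exponential moments give
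$$\mathbb E\max_{w\in\mathcal W}\big[\langle\varepsilon,w\rangle-\eta|w|^2\big]\le\frac{\log|\mathcal W|}{2\eta}.\tag{14}$$

Let $[x]_h$ denote $x$ clipped to $[-h,h]$. Decompose $u=\lambda v$ coordinatewise as $u^0+\sum_{l\ge1}u^l$, where $u^0=[u]_1$ and $u^l=[u]_{2^l}-[u]_{2^{l-1}}$. Put $N_l=\#\{i:|u_i|>2^{l-2}\}$. Then
$$\sum_iH(u_i)\ge\tfrac12|u^0|^2+\tfrac1{32}\sum_{l\ge1}2^lN_l.\tag{15}$$

*1. Small coordinates.* The vectors $u^0$ have log covering numbers at most $A(\lambda\sqrt k/r)^\alpha$ at Euclidean radius $r$. At $r=r_0$ this equals $Ar_0^2$. Let $u'$ be the point nearest to $u^0$ in an $r_0$-net. Dudley's entropy bound gives $\mathbb E\sup\langle\varepsilon,u^0-u'\rangle\le Cr_0^2$, because $\alpha<2$. Since $|u^0|^2\ge|u'|^2/2-r_0^2$, (14) yields
$$\mathbb E\sup\big[\langle\varepsilon,u^0\rangle-\tfrac c2|u^0|^2\big]\le Cr_0^2.$$

*2. Large coordinates.* Fix $l\ge1$ and $\eta=\min(1/4,c/64)$. Put $w=2^{-l}[u]_{2^l}$ and $s(x)=x-[x]_{1/2}$, so that $u^l=2^ls(w)$. Let $\mathcal W_l$ be a smallest $\eta$-net of the vectors $w$ in the supremum norm, and let $w'$ be the net point nearest to $w$.

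Both $s(w_i)$ and $s(w_i')$ vanish unless $|w_i|>1/4$. Hence
$$\langle\varepsilon,s(w)\rangle-2\eta N_l\le\langle\varepsilon,s(w')\rangle-\eta|s(w')|^2.$$
By (14) and (15), level $l$ contributes at most $C2^l\log|\mathcal W_l|$.

We use the following consequence of Rudelson and Vershynin (2006, Theorem 4.4). There is an absolute $c_0>0$ such that a subset of $[-1,1]^k$ with fat-shattering dimension $f$ at scale $c_0\eta$ has an $\eta$-net in the supremum norm of log size at most $C_\eta f\log^2(ek/f)$. This is at most $C_{\eta,\theta}f^{1-\theta}k^\theta$ for any $0<\theta<1$.

Suppose that the vectors $w$ shatter $f$ coordinates at that scale. The Varshamov–Gilbert bound gives $e^{f/8}$ sign patterns that pairwise differ in at least a quarter of these coordinates. On them, the corresponding vectors $v$ are separated by a constant multiple of $2^l/\lambda$. The entropy assumption therefore gives $f\le C(\lambda/2^l)^\alpha$.

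Choose $0<\theta\le\alpha/(2+\alpha)$ with $\alpha(1-\theta)>1$. Then
$$\sum_{l\ge1}2^l\log|\mathcal W_l|\le C\lambda^\alpha(k/\lambda^\alpha)^\theta\le C\lambda^\alpha(k/\lambda^\alpha)^{\alpha/(2+\alpha)}=Cr_0^2.\qquad∎$$

The last lemma uses the Fourier method of discrepancy theory (Beck and Chen, 1987).

**Lemma 12.** For the functions $u_j$ in the proof of Theorem 8,
$$\sum_{j=1}^D\big((P_q-P_{-q})u_j\big)^2\le CrV_q^2.$$

**Proof.** Let $\nu_0(dx)=\int y\,(P_q-P_{-q})(dx,dy)$. Then
$$\int\operatorname{sign}(v\cdot x-t)\,\nu_0(dx)=-2(P_q-P_{-q})Q_{(v,t)}.$$
For $|t|>\sqrt d$ this equals $\pm\nu_0(1)$, so $|\nu_0(1)|\le CV_q$.

Put $\nu=\nu_0-\nu_0(1)\delta_0$. The function $t\mapsto\int\operatorname{sign}(v\cdot x-t)\,\nu(dx)$ has compact support, and its Fourier transform has modulus $2|\hat\nu(sv)|/|s|$. Plancherel's theorem and polar coordinates give
$$\int|\hat\nu(\omega)|^2|\omega|^{-d-1}\,d\omega\le CV_q^2.$$

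Let $a_j=\nu\phi_j=(P_q-P_{-q})u_j$ and $f=\sum_ja_j\phi_j$. The supports are disjoint, so $\|f\|_2^2\le Cr^{-d}\sum_ja_j^2$. Likewise, each derivative of $f$ of order $d+1$ has squared norm at most $Cr^{d+2}\sum_ja_j^2$. By Cauchy–Schwarz,
$$\int|\hat f(\omega)|^2|\omega|^{d+1}\,d\omega\le Cr\sum_ja_j^2.$$
Parseval's identity now gives $\sum_ja_j^2=\nu f\le CV_q\big(r\sum_ja_j^2\big)^{1/2}$, as required. ∎
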